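# Scoring Rules for Adaptive Questions about Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert is asked for a sequence of expectations, and each question is computed from the earlier answers. Every question concerns one of several independent, finite-valued sources. The sources are visited in a fixed order, possibly with repeats, and each is observed only once. We determine when such a questionnaire has a Joint Strictly Proper Scoring Rule (J-SPSR).

Suppose that no question is redundant, and that the questions are differences of convex (DC) functions of the answers. Then a J-SPSR exists if and only if *no source steers itself*: the span of the questions about a source must not depend on the belief about that source. Our rule multiplies outcomes of different sources, which is unavoidable as soon as any span varies.

For non-redundant questionnaires that visit each source once, we show that locally DC dependence of the spans is exactly the condition for J-SPSRs to exist on all compact sets of full-support beliefs. For two stages, we show that a multiplicative quadratic rule works whenever any rule does.

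## 1 Introduction

An expert whose answers select the later questions may lie in order to be asked something more profitable. Ling and Manek [1] defined J-SPSRs as the rules that remove this incentive. They constructed one, the Multiplicative Quadratic Scoring Rule (MQSR), for follow-ups drawn at random from a finite bank. They asked which other J-SPSRs exist, and what is special about the quadratic rule.

If every follow-up has positive probability, one can also divide its score by that probability, as in [3]. We study the case where this is unavailable, because *the answer is written into the next question*. Statisticians call such a follow-up conditionally elicitable [4]. Fissler and Ziegel [5] asked whether conditional elicitability implies joint elicitability. It does not [6, 7], and Jia [8] recently showed that the gap is unbounded for central moments. Pęski and Stewart [9] find similarly tight restrictions on questions that depend on a discrete choice.

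These results treat the uncertainty as a single source, so that expected payments are affine in the belief. At the other extreme, two independent copies of all the data remove the difficulty [10]. We consider the intermediate situation, on which the MQSR relies: there are several independent events, and each happens once.

Our main result is Theorem 3. A non-redundant questionnaire of DC expectation questions, with a fixed order of sources, has a J-SPSR exactly when no source steers itself. It may have any depth and any number of sources. The other results show why each ingredient is there:

- Products of outcomes are needed for any real adaptivity (Theorem 1).
- DC is the exact local regularity condition when each source is visited once (Theorem 4).
- With two stages, the multiplicative quadratic form loses no generality (Theorem 5).
- A first question whose level sets are hyperplanes can steer a single follow-up only if it is somewhere a ratio of expectations (Theorem 6).

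### 1.1 Motivation

Let $X$ and $Z$ take finitely many values in $[0,1]$, and consider two questions.

$Q_1$: *What is the expected value of $X$?* The answer is $q_1\in[0,1]$.

$Q_2$: *What is the expected value of $(Z-q_1)^3$?* The answer is $q_2\in[-1,1]$.

Adding two quadratic scores fails, however heavily the first is weighted. A small lie in $q_1$ costs a second-order amount, but changes the value of the follow-up at first order.

If $X$ and $Z$ are independent, we can charge the expert for this change without knowing its size. Put

$$\psi=(Z-q_1)^3-q_2-3(Z-q_1)^2(X-q_1),\qquad S=7(2q_1X-q_1^2)+q_2^2+2q_2\psi .$$

Let $\delta_t$ be the honest answer minus $q_t$. Independence and Taylor's theorem give $|\delta_2-\mathbb E\psi|\le3\delta_1^2$. The expected loss from lying is therefore

$$7\delta_1^2+\delta_2^2+2q_2(\delta_2-\mathbb E\psi)\ \ge\ \delta_1^2+\delta_2^2 .$$

Now append a third question, the expected value of $(X-q_2)^3$. The belief about $X$ then influences, by way of $Z$, a later question about $X$. If both variables take at least four values, Theorem 3 shows that no J-SPSR exists.

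## 2 Problem Formulation

**Outcomes** There are $m$ sources. Source $i$ produces one outcome $y_i$ in a finite set $\mathcal Y_i$. All outcomes are observed after the last answer.

**Beliefs** The expert is risk neutral and regards the sources as independent. A belief is $p=(p_1,\dots,p_m)\in\Delta=\prod_i\Delta_i$, where $\Delta_i$ is the simplex on $\mathcal Y_i$. We write $\Delta^\circ$ for the full-support beliefs.

**Questions** There are $d$ questions, and question $t$ concerns a fixed source $\sigma(t)$. Let $T_i=\sigma^{-1}(i)$. After answers $q_{<t}$, question $t$ asks for the expectation of $f_t(q_{<t})\in\mathbb R^{\mathcal Y_{\sigma(t)}}$, which we abbreviate to $f_t(q)$. The honest transcript $\theta(p)\in\mathbb R^d$ is defined recursively by

$$\theta_t=\langle p_{\sigma(t)},f_t(\theta_{<t})\rangle .$$

Let $\Theta=\theta(\Delta)$. What is learned about source $i$ is described by the span

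$$F_i(q)=\operatorname{span}\{\mathbf 1,\ f_t(q):t\in T_i\}.$$

Let $\Pi_i(p)$ be the orthogonal projection onto $F_i(\theta(p))\cap\mathbf 1^\perp$. The questionnaire is *non-redundant* if $\dim F_i(q)=1+|T_i|$ for all $i$ and all $q\in\Theta$.

**Transitions** The maps $f_t$ are known to the expert, and are arbitrary unless we say otherwise. The questions are *DC* if each coordinate of each $f_t$ is a difference of two convex functions on $\mathbb R^{t-1}$. This includes all $C^2$ maps and all continuous piecewise affine maps. We use two theorems of Hartman [11]: a locally DC function on $\mathbb R^n$ is DC, and a composition of locally DC maps is locally DC.

A scoring rule pays $S(q,y)\in\mathbb R$, and $S(q,p)$ denotes its expectation. The possible functions $S(q,\cdot)$ are exactly the *multi-affine* ones, meaning affine in each $p_i$ separately. The payments are recovered by evaluating at point masses. Since transitions are deterministic, a strategy is just a transcript.

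**Definition 1. J-SPSR**
$S$ is a J-SPSR on $K\subseteq\Delta$ if, for every $p\in K$, the unique maximizer of $S(\cdot,p)$ is $\theta(p)$.

We assume no continuity or measurability of $S$. The *regret* of $q$ is $S(\theta(p),p)-S(q,p)$. A bounded rule need only be constructed on $\theta(K)$, since all other transcripts can be paid a sufficiently low constant.

**Definition 2. Self-steering**
Source $i$ *steers itself* if $F_i(\theta(p))\ne F_i(\theta(p'))$ for some $p,p'\in\Delta^\circ$ that differ only in component $i$.

## 3 Additive Scoring Rules

Call a rule *additive* if $S(q,y)=\sum_iS_i(q,y_i)$. Each term may use the whole transcript. The following lemma limits such rules, and will also give the necessity half of the main theorem.

**Lemma 1**
*Let $U$ be an open convex subset of a finite-dimensional affine space. Suppose $d$ affine functions are evaluated in turn at $p\in U$, each chosen arbitrarily from the earlier values, and their linear parts are always independent. Partition $U$ into cells according to the $d$ values. Suppose each cell $c$ has an affine function $\ell_c$ that, on $c$, strictly exceeds every other $\ell_{c'}$. Then all cells are parallel.*

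The proof is in Appendix A. Jia [8] develops closely related geometry for one source, also with no regularity assumption on the score.

**Theorem 1**
*A non-redundant questionnaire has an additive J-SPSR on $\Delta^\circ$ if and only if every span $F_i(\theta(p))$ is constant on $\Delta^\circ$.*

*Proof.* The expectation of an additive rule is affine on the convex set $\Delta^\circ$, and so is the answer to each fixed question. Apply Lemma 1 with $U=\Delta^\circ$. The cell of $q$ has direction space $\prod_iF_i(q)^\perp$, so the spans are constant.

Conversely, if the spans are constant, then $\theta(p)$ and the vectors $x_i=\Pi_ip_i$ determine each other. Pay $-\sum_i\|x_i-\Pi_ie_{y_i}\|^2$, where $e_{y_i}$ is the point mass at $y_i$. □

## 4 The Multiplicative Newton Scoring Rule

Throughout this section the questions are DC, so $\theta$ is continuous and $\Theta$ is compact. Constants $C$ depend only on the questionnaire.

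We use the outcomes to estimate the expert's lie, and insert the estimate into Savage's representation of a proper score [2]. The estimate is a Newton step, a device familiar from orthogonal estimating equations [12]. We bound its error by a convex control function, in the manner of [13].

### 4.1 Estimating the Lie

Write each coordinate of $f_t$ as a difference of two convex functions. Let $h_t(q_{<t})$ be the sum of all these convex functions, and put $h_{d+1}=0$. Call $q$ *regular* if all of them, for all $t$, are differentiable at $q$. Almost every $q$ is regular. At a regular point,

$$\Big\|f_t(q')-f_t(q)-\sum_{s<t}\partial_sf_t(q)(q'_s-q_s)\Big\|_\infty\le h_t(q')-h_t(q)-\langle\nabla h_t(q),q'-q\rangle\tag{1}$$

for all $q'$, because each convex piece has a non-negative linearization error.

For each $q\in\Theta$, fix a sequence of regular points tending to $q$ along which all the gradients converge. Define $\partial_sf_t(q)$ and $\nabla h_t(q)$ as the limits. Convex functions are locally Lipschitz, so such sequences exist and the limits are bounded on $\Theta$. Inequality (1) passes to the limit.

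For $q\in\Theta$, define a vector $V$ and a strictly lower triangular matrix $J$ by

$$V_t=\langle p_{\sigma(t)},f_t(q)\rangle-q_t,\qquad J_{ts}=\langle p_{\sigma(t)},\partial_sf_t(q)\rangle\quad(s<t).$$

Put $A=(I-J)^{-1}=I+J+\dots+J^{d-1}$. Let $\delta=\theta(p)-q$, and let $B_t\ge0$ be the right side of (1) at $q'=\theta(p)$. Note that $B_1=0$.

By (1), $\delta=V+J\delta+\varepsilon$ with $|\varepsilon_t|\le B_t$. Since $A$ is bounded and lower triangular,

$$|\delta_t-(AV)_t|\le C\sum_{s\le t}B_s.\tag{2}$$

In general $AV$ is not multi-affine, so it is not the expectation of a payment. We therefore allow one more error term.

**Definition 3. Correction**
A *correction* is a bounded map $\psi:\Theta\times\Delta\to\mathbb R^d$, multi-affine in $p$, such that for all $t$,

$$|\delta_t-\psi_t(q,p)|\le C\Big(\sum_{s\le t}B_s+\|\delta_{<t}\|\,\|\delta\|\Big).\tag{3}$$

### 4.2 From Estimates to Truthful Responses

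For weights $\alpha_t>0$, let

$$g_t(q)=q_t^2+h_{t+1}(q_{\le t}),\qquad g=\sum_t\alpha_tg_t .$$

With the gradients fixed above, the *Multiplicative Newton Scoring Rule* is

$$S(q,y)=g(q)+\langle\nabla g(q),\psi(q,y)\rangle.\tag{4}$$

**Lemma 2**
*If $\psi$ is a correction, then for suitable weights the rule (4) is bounded and has regret at least $\|\theta(p)-q\|^2$ for all $p\in\Delta$ and $q\in\Theta$.*

*Proof.* Boundedness is clear. By (3), $\psi(\theta(p),p)=0$, so honesty earns $g(\theta(p))$. With $a_t=\delta_t^2+B_{t+1}$, the regret equals

$$\sum_t\alpha_t\big(a_t+\langle\nabla g_t(q),\delta-\psi(q,p)\rangle\big).$$

The vector $\nabla g_t$ is bounded and vanishes beyond coordinate $t$. So (3) and the arithmetic-geometric mean inequality give, for a constant $C$ independent of the weights,

$$\begin{aligned}\alpha_t|\langle\nabla g_t,\delta-\psi\rangle|&\le C\alpha_t\sum_{s<t}a_s+C\alpha_t\|\delta_{<t}\|\,\|\delta\|\\&\le(C\alpha_t+dC^2\alpha_t^2)\sum_{s<t}a_s+\frac{\|\delta\|^2}{d}.\end{aligned}$$

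Working backwards from $s=d$, set

$$\alpha_s=2+\sum_{t>s}(C\alpha_t+dC^2\alpha_t^2).$$

The regret is then at least $2\sum_sa_s-\|\delta\|^2\ge\|\delta\|^2$. □

Write $s\to t$ if $f_t$ depends on $q_s$. A questionnaire is *loop-free* if no chain $t_0\to\dots\to t_k$ contains two questions about the same source.

**Theorem 2**
*Every loop-free questionnaire with DC questions has a bounded J-SPSR on $\Delta$. Redundant questions are allowed.*

*Proof.* Expanding $A$ gives

$$(AV)_t=\sum_{k\ge0}\ \sum_{t_0\to\dots\to t_k=t}J_{t_kt_{k-1}}\cdots J_{t_1t_0}V_{t_0}.$$

The factors of each product are affine in the beliefs about $\sigma(t_k),\dots,\sigma(t_0)$ respectively, and these sources are distinct. So $\psi=AV$ is multi-affine, and it is a correction by (2). Apply Lemma 2. □

**Example 1**
Consider a finite-horizon Markov decision process with finitely many states, actions and rewards. For each period $h$ we observe one transition $(s,a,r,s')$. The pair $(s,a)$ has a known full-support distribution $\mu_h$, and different periods are sampled independently.

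Going backwards in time from $q_{H+1}=0$, ask for the expectations of

$$\frac{\mathbb 1\{(s,a)=(s_0,a_0)\}}{\mu_h(s_0,a_0)}\Big(r+\max_{a'}q_{h+1}(s',a')\Big)$$

for all $(s_0,a_0)$. These questions are DC and loop-free. So the optimal action-value function uniquely maximizes a single expected score, without the second draw of each transition that Bellman residual minimization uses [14].

## 5 A General Characterization

We now remove three restrictions of Theorem 2 in turn. We allow loops, then arbitrary transitions, and then first questions that are not expectations.

### 5.1 Questionnaires with Loops

Some loops are harmless. Suppose we ask for $q_1=\mathbb EX$, then $q_2=\mathbb E(Z-q_1)^2$, then $q_3=\mathbb EZ$. A fourth question about $X$ that depends on $q_2-(q_3-q_1)^2$ closes a loop. But this quantity is the variance of $Z$, so $X$ does not steer itself.

**Theorem 3**
*For a non-redundant questionnaire with DC questions, the following are equivalent.*

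1. *There is a J-SPSR on $\Delta^\circ$.*
2. *No source steers itself.*
3. *There is a bounded J-SPSR on $\Delta$ whose regret is at least $\|\theta(p)-q\|^2$ for all $q\in\Theta$.*

*The implication from 1 to 2 holds without the DC assumption.*

*Proof.* Clearly 3 implies 1.

**From 1 to 2.** Fix full-support beliefs about all sources but $i$. The answers about those sources are now functions of the earlier answers. Hence each question in $T_i$ is determined by the earlier answers in $T_i$, and the answers in $T_i$ determine the transcript.

Expected payments are affine in $p_i$, so Lemma 1 applies on $\Delta_i^\circ$. The cell of $q$ has direction space $F_i(q)^\perp$. Thus $F_i(\theta(p))$ does not depend on $p_i$.

**From 2 to 3.** By Lemma 2, it suffices to construct a correction. Fix $q\in\Theta$ and let

$$L_i=\{p_i\in\mathbb R^{\mathcal Y_i}:\ \langle p_i,\mathbf 1\rangle=1,\ \ \langle p_i,f_t(q)\rangle=q_t\text{ for }t\in T_i\},\qquad L=\prod_iL_i .$$

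Negative entries are allowed. The direction space of $L_i$ is $F_i(q)^\perp$, and $L\cap\Delta=\theta^{-1}(q)$.

By non-redundancy these equations have full rank, so $L_i$ and $F_i(q)^\perp$ vary continuously with $q$ near $\Theta$. In particular, $\theta(\Delta^\circ)$ is open. It is also dense in $\Theta$. We may therefore take all the regular sequences of Section 4.1 inside $\theta(\Delta^\circ)$.

Let $I_i$ be the coordinate projection of $\mathbb R^d$ onto $T_i$. For $w\in\mathbb R^{\mathcal Y_i}$, let $J_i[w]$ be the matrix with entries $\langle w,\partial_sf_t(q)\rangle$ in the rows $t\in T_i$, and zeros elsewhere. Thus $J=\sum_iJ_i[p_i]$.

*Step 1: an algebraic form of condition 2.* We claim that

$$J_i[w]\,A(p)\,I_i=0\qquad\text{for all }p\in L,\ w\in F_i(q)^\perp.\tag{5}$$

First let $q\in\theta(\Delta^\circ)$ be regular, and let $p\in L\cap\Delta^\circ$. Move $p_i$ in a direction $v\perp\mathbf 1$. By the chain rule, $\theta$ has derivative $A(p)u$, where $u_t=\langle v,f_t(q)\rangle$ for $t\in T_i$ and $u_t=0$ otherwise.

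Along this motion $F_i$ is constant, so $\langle w,f_t(\theta)\rangle=0$ for $t\in T_i$. Differentiating gives $J_i[w]A(p)u=0$. By non-redundancy, $u$ can be any vector supported on $T_i$.

This proves (5) on $L\cap\Delta^\circ$, a nonempty relatively open subset of $L$. The identity is polynomial in $p$, so it holds on all of $L$. For any other $q\in\Theta$, pass to the limit along its regular sequence.

*Step 2: the matrix $A$ is multi-affine on $L$.* Let $p\in L$ and $w\in F_i(q)^\perp$. Write $A=A(p)$ and $D=J_i[w]$. Since $D=I_iD$, equation (5) gives $DAD=0$. Hence

$$(I-J-D)(A+ADA)=I.$$

Writing $p+w$ for the result of adding $w$ to $p_i$, we obtain

$$A(p+w)=A+A\,J_i[w]\,A,\qquad A(p+w)\,I_i=A\,I_i .$$

So on $L$, the matrix $A$ is multi-affine, and $AI_i$ does not depend on $p_i$.

*Step 3: the correction.* Let $\rho(p)$ be obtained by projecting each $p_i$ orthogonally onto $L_i$. Define

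$$\psi(q,p)=A(\rho(p))\,V=\sum_i\big(A(\rho(p))I_i\big)\big(I_iV\big).$$

In term $i$, the first factor is multi-affine and free of $p_i$, and the second is an affine function of $p_i$ alone. So $\psi$ is multi-affine.

The equations defining $L$ have full rank on the compact set $\Theta$, so $\|p-\rho(p)\|\le C\|V\|$. In particular $\psi$ is bounded. The matrix $A(p)-A(\rho(p))$ is strictly lower triangular, with entries of size at most $C\|V\|$. Therefore

$$|(A(p)V)_t-\psi_t|\le C\|V_{<t}\|\,\|V\| .$$

Finally, $V_s=\delta_s+\langle p_{\sigma(s)},f_s(q)-f_s(\theta(p))\rangle$ and $f_s$ is locally Lipschitz, so $|V_s|\le C\|\delta_{\le s}\|$. Together with (2), this gives (3). □

### 5.2 General Transitions

A questionnaire is *one-pass* if it asks one batch of questions about each of the sources $1,\dots,m$ in turn, and each batch depends only on earlier batches. Then $\Pi_i$ is a function of $p_{<i}$, so no source steers itself. Regularity is the only obstacle left.

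**Theorem 4**
*A non-redundant one-pass questionnaire with arbitrary transitions has a J-SPSR on each compact subset of $\Delta^\circ$ if and only if every $\Pi_i$ is locally DC on $\Delta^\circ$.*

The proof is in Appendix B. It rests on an averaging step that we will use again.

Let $\kappa\ge0$ be a nonzero smooth function supported in a small ball in $\Delta_i^\circ$. Regard its Hessian as a symmetric matrix that acts on $\mathbf 1^\perp$ and annihilates $\mathbf 1$.

**Lemma 3**
*Let $F\ni\mathbf 1$ be a subspace. Suppose that, on a neighborhood of the ball, $G$ is affine along lines orthogonal to $F$ and strictly convex along all other lines. Then*

$$H=\int G(r)\,\nabla^2\kappa(r)\,dr$$

*is positive semidefinite, with range $F\cap\mathbf 1^\perp$.*

*Proof.* For $v\perp\mathbf 1$, integrate by parts along lines in direction $v$. This shows that $v^THv$ is the integral of $\kappa$ against the non-negative measure $\partial_v^2G$. It is zero if $v\perp F$, and positive otherwise. □

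The lemma applies to the honest value $G(p)=S(\theta(p),p)$ of any one-pass J-SPSR, as a function of $p_i$. This function is a maximum of affine functions. Along a line orthogonal to $F_i$, the transcript is constant, so $G$ is affine. Along any other line, the transcript is injective. If $G$ were affine on a segment of that line, the transcript of the midpoint would also be optimal at the endpoints. So $G$ is strictly convex there.

**Example 2**
Replace $Q_2$ in Section 1.1 by the expectation of $(Z-\varphi(q_1))^3$, where $X$ is not constant and $Z$ takes at least four values. Then $\Pi_2$ and $\varphi(q_1)$ are smooth functions of each other. So J-SPSRs exist on all compact subsets of $\Delta^\circ$ exactly when $\varphi$ is locally DC on $(\min X,\max X)$.

Thus $\varphi$ may have corners but not jumps. Even $C^1$ is not sufficient, since the integral of a continuous nowhere differentiable function is not locally DC.

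### 5.3 General First Questions

Now take two sources. The first question asks for an arbitrary property $\gamma=\Gamma(p_1)$. The follow-up asks for the expectations of a basis of a subspace $F(\gamma)\subseteq\mathbb R^{\mathcal Y_2}$ containing $\mathbf 1$, whose dimension may vary. Only transcripts attained on $\Delta^\circ$ may be reported. For each of them, fix a distribution $r$ on $\mathcal Y_2$ consistent with the follow-up answers.

**Theorem 5**
*If this questionnaire has a J-SPSR on $\Delta^\circ$, then it has one of the form*

$$4S_0(\gamma,y_1)+2\big(M(\gamma,y_1)\,r\big)_{y_2}-r^TM(\gamma,y_1)\,r,\tag{6}$$

*where $S_0$ is strictly proper for $\Gamma$, and $M$ is a symmetric matrix whose entries are differences of proper scores for $\Gamma$.*

This is the asymmetric quadratic rule used in [1], with the two stages exchanged: here the scores of the first question fill the matrix.

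*Proof.* Let $G$ be the honest value of the given rule, and put

$$H(p_1)=\int G(p_1,r)\,\nabla^2\kappa(r)\,dr .$$

By Lemma 3, $H(p_1)$ is positive semidefinite with range $F(\Gamma(p_1))\cap\mathbf 1^\perp$.

Fixing the second belief, and answering the follow-up according to it, gives a strictly proper score $s_0$ for $\Gamma$. In particular, the level sets of $\Gamma$ are convex.

Split each entry of $\nabla^2\kappa$ into its positive and negative parts. This writes $H_{jk}=u^+_{jk}-u^-_{jk}$, where each $u^\pm_{jk}$ is convex, and affine on every level set. An affine function that supports $u^\pm_{jk}$ at a relative interior point of a level set agrees with it on the whole level set. Choose one such function $s^\pm_{jk}(\gamma,\cdot)$ for each $\gamma$, symmetrically in $j,k$. These are proper scores for $\Gamma$. Put

$$M_{jk}=s^+_{jk}-s^-_{jk},\qquad S_0=s_0+\sum_{j,k}(s^+_{jk}+s^-_{jk}).$$

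The regret $R(\gamma,p_1)$ of $S_0$ vanishes only at $\gamma=\Gamma(p_1)$, and

$$|H_{jk}(p_1)-M_{jk}(\gamma,p_1)|\le R(\gamma,p_1).\tag{7}$$

Under honesty, the last two terms of (6) have expectation $p_2^THp_2$. Under any report, (7) shows that their expectation is at most $2p_2^THr-r^THr+3R$. So the regret of (6) is at least

$$R+(p_2-r)^TH(p_2-r),$$

which is positive unless both stages are answered honestly. □

Which first questions can steer a follow-up at all?

**Theorem 6**
*Suppose that every level set of $\Gamma$ is a hyperplane section of $\Delta_1^\circ$, and that there is always exactly one follow-up question, so $\dim F(\gamma)=2$. If a J-SPSR exists on $\Delta^\circ$ and $F\circ\Gamma$ is not constant, then on some nonempty open set $\Gamma$ has the same level sets as a ratio $\langle p_1,a\rangle/\langle p_1,b\rangle$.*

*Conversely, if $\Gamma$ equals such a ratio with $b>0$, then every DC follow-up has a J-SPSR.*

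The proof is in Appendix C.

**Example 3**
The first half of Theorem 6 uses only that expected payments are multi-affine. It therefore applies to integrable payments when $p_1$ is the weight vector of a mixture of $N(0,1)$, $N(1,1)$ and $N(2,1)$.

The level sets of the $\beta$-quantile have normal vectors $(\Phi(\gamma-j)-\beta)_{j=0,1,2}$. These three functions of $\gamma$ are linearly independent on every interval, while the normals of a ratio lie in a plane. So a single follow-up cannot depend on a reported quantile, beyond affine rescaling, even when it concerns an independent source.

## 6 Discussion

The results compare with earlier approaches as follows.

1. **One source.** For $m=1$, Theorem 3 says that the span of the questions must be constant. This recovers the familiar contrast between the variance and higher central moments, and is close to [8]. We do not claim that contrast as new. The contribution is the case $m\ge2$, where the obstruction for each single source turns out to be the only one.
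2. **Two copies.** Given an independent copy $y'$ of all outcomes, the score $-\langle V(q,y),V(q,y')\rangle$ has expectation $-\|V\|^2$ and works for every questionnaire, in the spirit of [10]. Theorem 3 says exactly when a non-redundant DC questionnaire can do without the copy.
3. **Unequal weights.** The bounded slack rule of [1] favors earlier questions and is approximately truthful. The lexicographic scores of [7] are exact, but are not real-valued payments. Rule (4) also favors earlier questions, but it first cancels the first-order gain from lying. This is why finite weights give exact truthfulness.
4. **The MQSR.** We owe to [1] the idea that a product of outcomes can account for a quantity that the question-setter never learns. Theorems 5 and 6 address its question about the quadratic rule for deterministic two-stage transitions. Any J-SPSR can be averaged into a quadratic one, and the real restriction falls on what the first question asks.

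### 6.1 Future Work

The weights in Lemma 2 grow rapidly with $d$, and we make no claim about optimal payments. We also do not claim that an expert who has already lied will prefer honesty afterwards. The characterization does not cover an adaptive order of sources or, outside Theorems 2 and 5, spans of varying dimension. Another open case is that in which some sources are observed once and others several times.

## 7 Conclusion

Independence allows deterministic adaptivity that no additive rule can support. For non-redundant DC expectation questions with a fixed order of sources, answers may shape later questions to any depth. A J-SPSR exists precisely when the belief about each source has no influence on the span of what is asked about that source.

## References

[1] C. K. Ling and G. Manek. Scoring rules for adaptive multi-stage questions. Project report, CMU 10709, 2017.

[2] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102, 2007.

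[3] Y. Chen, I. A. Kash, M. Ruberry and V. Shnayder. Eliciting predictions and recommendations for decision making. *ACM Transactions on Economics and Computation*, 2, 2014.

[4] S. Emmer, M. Kratz and D. Tasche. What is the best risk measure in practice? A comparison of standard measures. *Journal of Risk*, 18, 2015.

[5] T. Fissler and J. F. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44, 2016.

[6] R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108, 2021.

[7] T. Fissler and Y. Hoga. Backtesting systemic risk forecasts using multi-objective elicitability. arXiv:2104.10673.

[8] J. Jia. An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009.

[9] M. Pęski and C. Stewart. Nondistortionary belief elicitation. arXiv:2506.12167.

[10] S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.

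[11] P. Hartman. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9, 1959.

[12] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

[13] L. Veselý and L. Zajíček. Delta-convex mappings between Banach spaces and applications. *Dissertationes Mathematicae*, 289, 1989.

[14] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

[15] T. Gneiting. Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106, 2011.

## A Appendix: Proof of Lemma 1

We use the following fact twice.

**Fact.** *If $u(z,x)=u(z,0)+\langle c(z),x\rangle$ is convex on a product of open balls centered at the origin, then $c$ is constant.*

To see this, note that $c$ is continuous, and mollify in $z$. The resulting Hessian is positive semidefinite with a zero $xx$-block, so its mixed block vanishes. Thus every mollification of $c$ is constant, and so is $c$.

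We induct on $d$, the cases $d\le1$ being clear. The function $G=\max_c\ell_c$ is finite and convex on $U$, hence continuous, and it is affine on each cell.

Let $a$ be the first function evaluated. Each slice on which $a$ is constant satisfies the hypotheses with $d-1$, so its cells share a direction space $W(a)$. It remains to show that $W$ is locally constant.

Take any point of $U$ as the origin, and shift $a$ to vanish there. Choose linear coordinates $(a,b,x)$ with $W(0)=\{a=0,b=0\}$. After subtracting the affine function of the origin's cell, we have $G\ge0$, with equality exactly on $U\cap W(0)$.

**Continuity.** Suppose $a_k\to0$ and $W(a_k)\to W'$. Since $G$ is affine on the cell through $(a_k,0,0)$, it is affine on $U\cap W'$. It is non-negative and vanishes at the origin, so it vanishes on $U\cap W'$. Comparing dimensions gives $W'=W(0)$.

Hence, for small $a$, we have $W(a)=\{(0,M(a)x,x)\}$ for matrices $M(a)$ that tend to $M(0)=0$.

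**Constancy.** Choose $r>0$ such that $U$ contains all points with $|a|,\|b\|,\|x\|\le3r$. Keep $a$ small enough that $\|M(a)\|\le1/2$. The map $(b,x)\mapsto G(a,b+M(a)x,x)$ is convex, and affine in $x$. By the Fact,

$$G(a,b+M(a)x,x)=G(a,b,0)+\langle c(a),x\rangle\qquad(\|b\|<2r,\ \|x\|<r).\tag{8}$$

For all $(a,\lambda)$ near zero, the convex function $b\mapsto G(a,b,0)-\langle\lambda,b\rangle$ is larger on the sphere $\|b\|=r/2$ than at $b=0$. Its minimum is therefore attained inside that sphere. Define

$$u_\lambda(a,x)=\min_{\|b\|\le r}\big(G(a,b,x)-\langle\lambda,b\rangle\big).$$

This is convex in $(a,x)$. Substitute $b=b'+M(a)x$. Then $b'$ ranges over a ball that contains $\{\|b'\|\le r/2\}$ and lies in $\{\|b'\|<2r\}$. So (8) gives

$$u_\lambda(a,x)=u_\lambda(a,0)+\langle c(a)-M(a)^T\lambda,\ x\rangle .$$

By the Fact, $c(a)-M(a)^T\lambda$ does not depend on $a$, for every small $\lambda$. Hence $M(a)=0$ for small $a$. □

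## B Appendix: Proof of Theorem 4

### B.1 Necessity

Fix $p^0\in\Delta^\circ$. Let $S$ be a J-SPSR on a compact neighborhood of $p^0$, with honest value $G$. We first show that $G+C\|p\|^2$ is convex near $p^0$ for some $C$.

The function $G$ is convex in each $p_i$. On a small product of cubes around $p^0$, it is therefore bounded above by its values at the corners. It is bounded below by $S(\theta(p^0),\cdot)$. Say $|G|\le\Lambda$ there.

For $p$ near $p^0$ and small $v$, consider the $2^m$ numbers

$$\Lambda-S\big(\theta(p),(p_1\pm v_1,\dots,p_m\pm v_m)\big).$$

They are non-negative. Since $S(\theta(p),\cdot)$ is multi-affine, their average is $\Lambda-G(p)\le2\Lambda$. So the polynomials $S(\theta(p),\cdot)$, which have degree at most $m$, are uniformly bounded on a fixed open set. Their Hessians are then uniformly bounded too. Near $p^0$, $G$ is their maximum, which proves the claim.

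Now take $\kappa$ supported near $p_i^0$, and put

$$H(p_{<i})=\int G(p_{<i},r,p^0_{>i})\,\nabla^2\kappa(r)\,dr.$$

Splitting the entries of $\nabla^2\kappa$ into positive and negative parts shows that $H$ is DC near $p^0_{<i}$. By Lemma 3 and non-redundancy, $H$ has constant rank and $\Pi_i$ is the projection onto its range.

Near $p^0_{<i}$, the positive eigenvalues of $H$ exceed some fixed $\epsilon>0$. The spectral projection onto eigenvalues above $\epsilon$ is a smooth function on symmetric matrices that do not have $\epsilon$ as an eigenvalue. By composition, $\Pi_i$ is locally DC.

### B.2 Sufficiency

Fix a compact $K\subset\Delta^\circ$, and let $x_i(p)=\Pi_i(p_{<i})\,p_i$. By induction on $i$, two beliefs give the same answers to the first $i$ batches exactly when they have the same $x_{\le i}$. Hence $\Pi_i=P_i(x_{<i})$ for some function $P_i$ on the attained values. We extend $P_i$ from $x_{<i}(K)$ to a DC map on the whole space.

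Given $p^0\in K$, define recursively, for $x$ near $x(p^0)$,

$$r_j(x)=p^0_j+\Pi_j\big(r_{<j}(x)\big)\,(x_j-p^0_j).$$

Then $r(x(p^0))=p^0$, so nearby $r$ takes values in $\Delta^\circ$ and is locally DC. If $x_{\le j}$ is attained by some belief, induction on $j$ shows that $r_{\le j}(x)$ also attains it. Thus $\Pi_i\circ r_{<i}$ is a locally DC extension of $P_i$ to a neighborhood of $x_{<i}(p^0)$.

Glue finitely many of these extensions with a smooth, compactly supported partition of unity over the compact set $x_{<i}(K)$. The result is locally DC everywhere, hence DC, and it equals $P_i$ on $x_{<i}(K)$.

Use the rows of this matrix as batch $i$ of a new questionnaire. It is loop-free with DC questions, and its honest transcript on $K$ is $x(p)$. Theorem 2 gives it a bounded J-SPSR $S'$. Then $S(\theta(p),y)=S'(x(p),y)$, for $p\in K$, is well defined and is a J-SPSR on $K$. □

## C Appendix: Proof of Theorem 6

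Write $p$ for $p_1$, and identify affine functions of $p$ with vectors in $\mathbb R^{\mathcal Y_1}$. Take $H$, $M$, $S_0$ and $R$ from the proof of Theorem 5.

Since $H$ has rank one, $H/\operatorname{tr}H$ is the projection onto $F\cap\mathbf 1^\perp$. So some entry $\varphi=H_{jk}/\operatorname{tr}H$ is non-constant. It is locally Lipschitz, and constant on level sets of $\Gamma$. Define the vectors

$$n(\gamma)=M_{jk}(\gamma,\cdot),\qquad s(\gamma)=\operatorname{tr}M(\gamma,\cdot),\qquad \nu(\gamma)=n(\gamma)-\varphi\,s(\gamma),$$

with $\varphi$ evaluated on the level set of $\gamma$. Then $\langle p,\nu(\gamma)\rangle=0$ on that level set. We will show that the plane spanned by $n$ and $s$ is constant near a suitable point.

**Choosing a point.** A non-constant locally Lipschitz function has a nonzero gradient on a set of positive measure. So we can choose $p^0$ at which $\nabla\varphi\ne0$ and all the convex functions $u^\pm$ are differentiable.

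Subgradients are continuous at points of differentiability. Hence $n$, $s$ and $\nu$, evaluated at $\Gamma(p)$, are continuous at $p^0$. Denote their values there by $n^0$, $s^0$ and $\nu^0$.

For $e\perp\mathbf 1$ we have $\langle e,\nu^0\rangle=\operatorname{tr}H(p^0)\,\partial_e\varphi(p^0)$. Fix an $e$ for which this is positive. Since $\langle p^0,s^0\rangle>0=\langle p^0,\nu^0\rangle$, the vectors $s^0$ and $\nu^0$ are independent. So near $p^0$, the pair $n,s$ is uniformly independent, and the level set of $\gamma$ is the hyperplane section orthogonal to $\nu(\gamma)$.

**Comparing level sets.** For small $|\tau|$, use the subscript $\tau$ for the level set through $p^0+\tau e$. It contains a graph

$$\{p^0+x+z_\tau(x)\,e:\ x\in\mathcal B\},$$

where $\mathcal B$ is a fixed small ball about the origin of $\{\mathbf 1,\nu^0\}^\perp$, and $z_\tau$ is affine with $z_\tau(0)=\tau$.

Distinct graphs are disjoint, so the affine function $z_{\tau'}-z_\tau$ has constant sign on $\mathcal B$. By the symmetry of $\mathcal B$, it follows that $|z_{\tau'}-z_\tau|\le2|\tau'-\tau|$.

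Let $p$ and $p'$ lie on graphs $\tau$ and $\tau'$ over the same $x$. With $\mu(\tau)=\langle e,S_0(\gamma_\tau,\cdot)\rangle$, we have

$$R(\gamma_{\tau'},p)+R(\gamma_\tau,p')=\big(z_{\tau'}(x)-z_\tau(x)\big)\big(\mu(\tau')-\mu(\tau)\big).$$

So $\mu$ is non-decreasing, and

$$R(\gamma_{\tau'},p)\le\eta:=2\,|\tau'-\tau|\,|\mu(\tau')-\mu(\tau)|.$$

By (7), both $|\langle p,n_{\tau'}-n_\tau\rangle|$ and $|\langle p,s_{\tau'}-s_\tau\rangle|$ are at most $C\eta$ for every $p$ on graph $\tau$. That graph spans $\nu_\tau^\perp$, uniformly in $\tau$. So both increments lie within $C\eta$ of the line through $\nu_\tau$.

**The plane is constant.** That line lies in $E_\tau=\operatorname{span}(n_\tau,s_\tau)$. Hence the orthogonal projections onto $E_\tau$ and $E_{\tau'}$ differ by at most $C\eta$.

Sum this bound over a partition of any small interval of $\tau$. Since $\mu$ is monotone, the sum is at most a constant times the mesh. Letting the mesh tend to zero shows that $E_\tau$ is constant.

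Thus each $\nu_\tau$ is a combination of $\nu^0$ and $s^0$. Near $p^0$, the level sets of $\Gamma$ are therefore those of $\langle p,\nu^0\rangle/\langle p,s^0\rangle$.

**The converse.** We use the standard change of measure [15]. Theorem 2 gives a J-SPSR $S$ for the mean of $a/b$ followed by the given DC question. Pay $b(y_1)S(q,y)$. The expected payment is $\langle p_1,b\rangle$ times the expectation of $S$ when $p_1$ is replaced by $\tilde p_1\propto b\,p_1$. The mean of $a/b$ under $\tilde p_1$ is $\langle p_1,a\rangle/\langle p_1,b\rangle$, so honesty is the unique optimum. □
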